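\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rc}{\rho_{\rm cov}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{How Many Matrices Determine the Covariance Radius?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Humpherys characterized Riccati stability by the covariance radius, which is the best contraction rate that a compact family of $n\times n$ matrices admits in one quadratic metric.  Some $n^2+1$ members always determine this radius exactly.  We ask how many members are needed, in the worst case, to determine it within a factor $1+\eps$, where $0<\eps\le1/2$.  The answer depends on their rank.  For unrestricted families it is of order $n/\eps^2$, provided that $\log n\ge50\log^2(1/\eps)$.  For matrices of rank at most $1/\eps$ it is of order $\min\{n/\eps,n^2\}$.  For matrices of rank at most $q$, where $1/\eps\le q\le\eps^{-3/2}$ and $n\ge q^{13}$, it is of order $nq$.  The general upper bound follows from spectral sparsification, and the improvement for low rank comes from a curvature estimate on the cone of metrics.  The lower bounds come from real matrices built on graphs.  For delay systems whose delayed term has rank at most $d$, it follows that $O(d/\eps^2)$ frequencies determine the Riccati radius within a factor $1+\eps$ in any state dimension.  Among bounds independent of the state dimension, this order is optimal when $\log d\ge50\log^2(1/\eps)$.
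\end{abstract}

\section{Introduction}

A quadratic Lyapunov function must often serve many matrices at once.  These may be the modes of a switched system, the possible values of an uncertain coefficient, or the values of a transfer matrix along the imaginary axis.  When no such function exists, one would like to blame a small number of the matrices.  At the boundary of feasibility the known bounds on this number are quadratic in the dimension, because they count the entries of the unknown metric.  We study what happens when feasibility fails by a definite margin.

The question arises from the delay system $\dot x(t)=Ax(t)+Bx(t-\tau)$ with $A,B\in\mathbb R^{n\times n}$.  Following Verriest \cite{Verriest}, the pair $(A,B)$ is \emph{Riccati-stable} if
\[
A^TP+PA+Q+PBQ^{-1}B^TP<0
\]
for some real symmetric $P,Q>0$.  Humpherys \cite{Humpherys} proved that this holds exactly when $A$ is Hurwitz and $\rho_R(A,B)<1$.  Here the Riccati radius $\rho_R(A,B)$ is the covariance radius of the closure of the resolvent family
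\[
G_{A,B}(\omega)=(i\omega I-A)^{-1}B,\qquad\omega\in\mathbb R.
\]

We recall the two descriptions of the covariance radius.  Write $X^*$ for the conjugate transpose.  A \emph{metric} is a Hermitian matrix $H>0$, and $\|X\|_H=\|H^{1/2}XH^{-1/2}\|_2$.  For a nonempty compact $\Sigma\subset\mathbb C^{n\times n}$, put
\begin{equation}\label{eq:rho}
\rc(\Sigma)=\inf_{H>0}\ \sup_{X\in\Sigma}\|X\|_H.
\end{equation}
This is also the ellipsoidal upper bound for the joint spectral radius \cite{AndoShih,BNT}.  A \emph{balance of level $t\ge0$ with $m$ terms} consists of $X_1,\ldots,X_m\in\Sigma$ and $z_1,\ldots,z_m\in\mathbb C^n$, the vectors not all zero, such that
\begin{equation}\label{eq:balance}
\sum_{j=1}^mX_jz_jz_j^*X_j^*\succeq t\sum_{j=1}^mz_jz_j^*.
\end{equation}

\begin{lemma}[{Humpherys \cite[Section 2]{Humpherys}}]\label{lem:dual}
Every balance has level at most $\rc(\Sigma)^2$, and some balance with at most $n^2+1$ terms has level $\rc(\Sigma)^2$.
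\end{lemma}

In \cite{Humpherys} the family is assumed to contain zero.  This makes no difference, since terms with $X_j=0$ can be deleted from a balance of positive level.

Lemma~\ref{lem:dual} contains a Helly theorem: some subfamily of at most $n^2+1$ matrices has the same radius as $\Sigma$.  A related bound of $n(n+1)/2$ essential constraints underlies the data-driven stability analysis of real switched systems in \cite{BJW}.  Let $h_q(n,\eps)$ be the worst-case number of members needed to recover the radius within a factor $1+\eps$, when all members have rank at most $q$.  For $n\ge2$, $1\le q\le n$ and $0<\eps\le1/2$, we prove that
\begin{equation}\label{eq:summary}
h_q(n,\eps)\asymp
\begin{cases}
\min\{n/\eps,\ n^2\}&\text{if }q\le1/\eps,\\
nq&\text{if }1/\eps\le q\le\eps^{-3/2}\text{ and }n\ge q^{13},\\
n/\eps^2&\text{if }\log q\ge50\log^2(1/\eps),
\end{cases}
\end{equation}
where $\asymp$ denotes equality up to absolute constant factors and logarithms are natural.  The case $q=n$ places no restriction on the family.

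The upper bound of order $n/\eps^2$ is a short application of the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}.  Such applications are familiar in the quantitative Helly theory that began with \cite{BKP}; see, for example, \cite{Brazitikos,Friedland}.  The work in this paper lies in the other bounds.  Spectral sparsifiers are known to need order $n/\eps^2$ terms \cite{BSS,ST}, but this gives no lower bound for our problem.  A sparsifier can only reweight the given directions $z_j$, whereas a subfamily may form a new balance from any number of new directions.  The first line of \eqref{eq:summary} shows that this freedom can save a full factor $1/\eps$.  The last line shows that, in the worst case, it saves only a constant.

Section~2 proves the upper bounds.  Section~3 constructs families in which every small subfamily has a better metric than the whole.  Section~4 combines the two to obtain \eqref{eq:summary} and the corresponding count of frequencies for delay systems.  Section~5 describes the ranges that remain open.

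\section{Selecting a small subfamily}

Families and subfamilies are always nonempty.

\begin{definition}\label{def:h}
For $1\le q\le n$ and $\eps>0$, let $h_q(n,\eps)$ be the least integer $m$ with the following property.  Every compact $\Sigma\subset\mathbb C^{n\times n}$ whose members have rank at most $q$ contains a subfamily $\Sigma'$ with
\[
|\Sigma'|\le m,\qquad \rc(\Sigma)\le(1+\eps)\,\rc(\Sigma').
\]
\end{definition}

Lemma~\ref{lem:dual} gives $h_q(n,\eps)\le n^2+1$.  Since the terms of a balance have rank one, a bound linear in $n$ follows by sparsifying them.  We use \cite[Theorem 3.1]{BSS} in the following form.  Given finitely many vectors $x_j\in\mathbb R^N$ and an integer $m>N$, there are weights $a_j\ge0$, at most $m$ of them nonzero, such that
\begin{equation}\label{eq:bss}
\sum_jx_jx_j^T\preceq\sum_ja_jx_jx_j^T\preceq
\left(\frac{\sqrt m+\sqrt N}{\sqrt m-\sqrt N}\right)^{2}\sum_jx_jx_j^T.
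\end{equation}

\begin{proposition}\label{prop:general}
For every $\eps>0$, every compact $\Sigma\subset\mathbb C^{n\times n}$ has a balance of level $\rc(\Sigma)^2/(1+\eps)^2$ with at most $\lceil4n(1+2/\eps)^2\rceil$ terms.
\end{proposition}

\begin{proof}
Take a balance of level $t=\rc(\Sigma)^2$ and put $y_j=X_jz_j$.  Let $x_j\in\mathbb R^{4n}$ list the real and imaginary parts of $y_j$ and $z_j$.  With $N=4n$ and $m=\lceil4n(1+2/\eps)^2\rceil$, the factor in \eqref{eq:bss} is at most $(1+\eps)^2$.  For fixed $u\in\mathbb C^n$, each of $|u^*y_j|^2$ and $|u^*z_j|^2$ is a sum of two squares of real linear functions of $x_j$.  Hence the inequalities \eqref{eq:bss} hold for the matrices $y_jy_j^*$ and for the matrices $z_jz_j^*$, with the same weights.  Therefore
\[
\sum_ja_jy_jy_j^*\succeq\sum_jy_jy_j^*\succeq t\sum_jz_jz_j^*\succeq\frac{t}{(1+\eps)^2}\sum_ja_jz_jz_j^*,
\]
and the vectors $\sqrt{a_j}\,z_j$ are not all zero.
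\end{proof}

For matrices of low rank we work with metrics instead of balances.  Changing the weights of the members lets the metric gain at first order, but most changes of metric are penalized at second order.  To measure this we smooth the norm.  Fix an integer $p\ge1$, and for $X\ne0$ set
\[
\nu_X(H)=\frac1p\log\tr\bigl[(H^{-1}X^*HX)^p\bigr].
\]
This is twice the logarithm of the Schatten $2p$-norm of $H^{1/2}XH^{-1/2}$.  It is smooth in $H$, and for invertible $S$ we have
\begin{equation}\label{eq:nu}
0\le\nu_X(H)-2\log\|X\|_H\le\frac{\log n}{p},
\qquad
\nu_X(S^*HS)=\nu_{SXS^{-1}}(H).
\end{equation}
Convexity of scaled norms along exponential curves is classical; see \cite{SO}.  The next lemma adds a lower bound for the second derivative.

\begin{lemma}\label{lem:curv}
Let $\Pi^+$ and $\Pi^-$ be the orthogonal projections onto the ranges of $X$ and $X^*$.  Let $T^+$ and $T^-$ be $(XX^*)^p$ and $(X^*X)^p$, normalized to have trace one.  For Hermitian $E$, the function $f(s)=\nu_X(e^{sE})$ satisfies
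\[
f'(0)=\tr\bigl[(T^+-T^-)E\bigr],
\qquad
f''(0)\ge\sum_\pm\tr\bigl[T^\pm E(I-\Pi^\pm)E\bigr]\ge0.
\]
\end{lemma}

\begin{proof}
For $U,V>0$ let $\Phi(U,V)=p^{-1}\log\tr[(VX^*UX)^p]$, so that $f(s)=\Phi(e^{sE},e^{-sE})$.  The differential of $\Phi$ at $(I,I)$ is $(\dot U,\dot V)\mapsto\tr(T^+\dot U)+\tr(T^-\dot V)$, which gives $f'(0)$.

Put $E^\pm=\Pi^\pm E\Pi^\pm$ and $g(s)=\Phi(e^{sE^+},e^{-sE^-})$.  The function $\Phi$ depends only on $\Pi^+U\Pi^+$ and $\Pi^-V\Pi^-$, and
\[
\Pi^\pm\bigl(e^{\pm sE}-e^{\pm sE^\pm}\bigr)\Pi^\pm=\frac{s^2}2\,\Pi^\pm E(I-\Pi^\pm)E\Pi^\pm+O(s^3).
\]
Since $T^\pm=\Pi^\pm T^\pm\Pi^\pm$, it follows that
\[
f(s)-g(s)=\frac{s^2}2\sum_\pm\tr\bigl[T^\pm E(I-\Pi^\pm)E\bigr]+O(s^3).
\]
Finally, $g(s)$ is twice the logarithm of the Schatten $2p$-norm of $e^{sE^+/2}Xe^{-sE^-/2}$.  This matrix is an entire function of $s$ whose norm depends only on $\operatorname{Re}s$.  By the three-lines theorem $g$ is convex, so $g''(0)\ge0$.
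\end{proof}

When the projections have small rank, this curvature controls the first-order terms after only $O(qn)$ linear conditions have been imposed.

\begin{lemma}\label{lem:count}
For $j$ in a finite set $J$, let $w_j>0$, let $T_j\succeq0$ be an $n\times n$ matrix of trace one, and let $\Pi_j$ be an orthogonal projection of rank at most $q$.  Put
\[
\mathcal Q(E)=\sum_{j\in J}w_j\tr\bigl[T_jE(I-\Pi_j)E\bigr].
\]
There are a subspace $\mathcal V\subset\mathbb R^J$ of codimension less than $4qn$ and a positive semidefinite quadratic form $\beta$ on $\mathbb R^J$ such that
\[
\Bigl(\sum_{j\in J}v_j\tr(T_jE)\Bigr)^2\le2\beta(v)\,\mathcal Q(E)
\qquad(v\in\mathcal V,\ E=E^*).
\]
The trace of $\beta$ with respect to the Euclidean structure $\sum_jv_j^2/w_j$ is at most $n$.
\end{lemma}

\begin{proof}
Let $R=\sum_jw_jT_j$, and let $R^{-1/2}$ denote the pseudoinverse of $R^{1/2}$.  The range of each $T_j$ lies in the range of $R$.  The matrices $S_j=w_jR^{-1/2}T_jR^{-1/2}$ are positive semidefinite and satisfy $\sum_jS_j\preceq I$.  On $\mathbb C^{n\times n}$ with the Frobenius inner product, the operator
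\[
\mathcal T(Y)=\sum_j\Pi_jYS_j
\]
therefore satisfies $0\preceq\mathcal T\preceq I$.  Its trace is $\sum_j(\tr\Pi_j)(\tr S_j)\le qn$.  Thus the span $\mathcal L$ of its eigenvectors with eigenvalue greater than $1/2$ has complex dimension less than $2qn$.

Given $E$, let $Y=ER^{1/2}$, and let $Y_\perp$ be the component of $Y$ orthogonal to $\mathcal L$.  Then
\[
\mathcal Q(E)=\langle Y,(I-\mathcal T)Y\rangle\ge\tfrac12\|Y_\perp\|_F^2.
\]
Moreover $\sum_jv_j\tr(T_jE)=\langle\Gamma(v),Y\rangle$, where $\Gamma(v)=\sum_jv_jT_jR^{-1/2}$.  Define
\[
\mathcal V=\{v\in\mathbb R^J:\Gamma(v)\perp\mathcal L\},\qquad\beta(v)=\|\Gamma(v)\|_F^2.
\]
The real codimension of $\mathcal V$ is less than $4qn$, and the required inequality follows from the Cauchy--Schwarz inequality.  Since $T_j^2\preceq T_j$, the trace of $\beta$ is
\[
\sum_jw_j\|T_jR^{-1/2}\|_F^2\le\sum_j\tr S_j\le n.\qedhere
\]
\end{proof}

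These estimates are infinitesimal, while the best metric of a subfamily may be far from that of the whole family.  We avoid having to compare the two by adding a convex penalty to the weights.  The estimates are then needed at only one point, a maximizer of the penalized problem.

\begin{lemma}\label{lem:half}
Let $\Sigma$ consist of $N\ge64qn$ nonzero $n\times n$ matrices of rank at most $q$.  Then some subfamily $\Sigma'$ satisfies $|\Sigma'|\le N/2$ and $\rc(\Sigma')\ge e^{-64n/N}\rc(\Sigma)$.
\end{lemma}

\begin{proof}
Write $\Sigma=\{X_1,\ldots,X_N\}$ and $\nu_j=\nu_{X_j}$.  We may assume $\rho=\rc(\Sigma)>0$.  For a probability vector $w\in\mathbb R^N$ define
\[
\mathcal F(w,H)=\sum_jw_j\nu_j(H)+\frac1p\tr(H+H^{-1}),
\qquad
F(w)=\min_{H>0}\mathcal F(w,H).
\]
The minimum exists because $\nu_j(H)\ge2\log\|X_j\|_2-\log(\|H\|_2\|H^{-1}\|_2)$, so that the trace term makes $\mathcal F(w,\cdot)$ coercive.  Any two distinct metrics lie on a curve $S^*e^{sE}S$ with $E=E^*\ne0$.  Along such a curve each $\nu_j$ is convex, by \eqref{eq:nu} and Lemma~\ref{lem:curv}, and the trace term has positive second derivative.  Hence $\mathcal F(w,\cdot)$ has exactly one critical point $H_w$, and it is a nondegenerate minimum.  By the implicit function theorem, $H_w$ and $F$ are smooth on the simplex, up to its boundary.

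Along the curve $H_w^{1/2}e^{sE}H_w^{1/2}$ at $s=0$, let $L_v(E)$ be the first derivative of $\sum_jv_j\nu_j$, and let $\mathcal H(E)$ be the second derivative of $\mathcal F(w,\cdot)$.  Differentiating the minimum in a direction $v$ gives
\begin{equation}\label{eq:envelope}
\partial_vF(w)=\sum_jv_j\nu_j(H_w),
\qquad
\partial_v^2F(w)=-\max_{E\ne0}\frac{L_v(E)^2}{\mathcal H(E)}.
\end{equation}
At a maximizer $w^\circ$ of $F$, the derivative toward each vertex of the simplex is nonpositive.  Therefore
\[
F(w^\circ)\ge\sum_jw_j^\circ\nu_j(H_{w^\circ})\ge\max_j\nu_j(H_{w^\circ})\ge2\log\rho.
\]

Set $a=4/N$ and $\lambda=32n/N$.  Let
\[
\psi(x)=\lambda x\bigl(\log(x/a)-1\bigr)\quad(0<x\le a),
\qquad\psi(0)=0,
\qquad\psi(x)=-\lambda a\quad(x\ge a).
\]
Then $\Psi(w)=\sum_j\psi(w_j)$ is continuous and takes values in $[-4\lambda,0]$.  From now on let $w$ maximize $F+\Psi$.  Comparison with $w^\circ$ gives
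\begin{equation}\label{eq:value}
F(w)\ge2\log\rho-4\lambda.
\end{equation}

We claim that $w$ has at most $N/2$ nonzero entries.  Otherwise $J=\{j:0<w_j<a\}$ has more than $N/4$ elements.  For $j\in J$, let $T_j^\pm$ and $\Pi_j^\pm$ be the matrices that Lemma~\ref{lem:curv} associates with $H_w^{1/2}X_jH_w^{-1/2}$.  Apply Lemma~\ref{lem:count} once for each sign, obtaining $\mathcal Q^\pm$, $\mathcal V^\pm$ and $\beta^\pm$.  Lemma~\ref{lem:curv} gives $\mathcal H\ge\mathcal Q^++\mathcal Q^-$.  The space
\[
\mathcal V=\Bigl\{v\in\mathcal V^+\cap\mathcal V^-:\sum_jv_j=0\Bigr\}
\]
has codimension at most $8qn\le N/8$ in $\mathbb R^J$, so its dimension exceeds $N/8$.  With $\beta=\beta^++\beta^-$, every $v\in\mathcal V$ satisfies
\[
L_v(E)^2\le\Bigl(\sum_\pm\sqrt{2\beta^\pm(v)\mathcal Q^\pm(E)}\Bigr)^2\le2\beta(v)\,\mathcal H(E).
\]
The trace of $\beta$ is at most $2n$, so there is $v\in\mathcal V$ with $\sum_jv_j^2/w_j=1$ and $\beta(v)<16n/N$.  Extend $v$ by zero outside $J$.  Then $w+sv$ is a probability vector for all small real $s$.  Since $\psi''(x)=\lambda/x$ on $(0,a)$, \eqref{eq:envelope} gives
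\[
\partial_v^2(F+\Psi)(w)\ge-2\beta(v)+\lambda>0.
\]
This contradicts maximality and proves the claim.

The support of $w$ may depend on $p$, but one support $J_0$ occurs for infinitely many $p$.  For those $p$ and any fixed metric $H$, \eqref{eq:nu} and \eqref{eq:value} give
\[
2\log\rho-4\lambda\le2\log\max_{j\in J_0}\|X_j\|_H+\frac{\log n+\tr(H+H^{-1})}{p}.
\]
Let $p\to\infty$ and then take the infimum over $H$.  The subfamily indexed by $J_0$ has radius at least $e^{-2\lambda}\rho=e^{-64n/N}\rho$.
\end{proof}

\begin{theorem}\label{thm:lowrank}
Let $\Sigma\subset\mathbb C^{n\times n}$ be compact, with all members of rank at most $q$.  For every integer $m\ge64qn$ there is a subfamily $\Sigma'$ with $|\Sigma'|\le m$ and
\[
\rc(\Sigma')\ge e^{-128n/m}\,\rc(\Sigma).
\]
\end{theorem}

\begin{proof}
We may assume $\rc(\Sigma)>0$.  By Lemma~\ref{lem:dual} we may also assume that $\Sigma$ is finite and does not contain zero.  Apply Lemma~\ref{lem:half} repeatedly, as long as more than $m$ members remain.  The sizes at which it is applied all exceed $m$, and each is at most half of the preceding one.  Their reciprocals therefore sum to at most $2/m$.
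\end{proof}

Thus $m$ members of low rank lose only $O(n/m)$, where Proposition~\ref{prop:general} loses $O(\sqrt{n/m})$.  The next section shows that the hypothesis on the rank cannot be dropped.

\section{Families built from graphs}

The construction has two parts.  We first find pairs of unit vectors $(z,y)$ whose covariances balance, although one change of metric shortens $y$ relative to $z$ on any small set of pairs.  We then extend each assignment $z\mapsto y$ to a matrix, in such a way that the same change of metric reduces its norm.

Throughout this section $\mathcal G$ is a simple graph with $n_0$ vertices, $M\ge1$ edges and maximum degree at most $k$.  We take seven disjoint copies of $\mathcal G$ and use their vertices to index the standard basis $\mathbf e_u$ of $\mathbb R^{7n_0}$.  An \emph{edge weighting} is a real symmetric matrix $W$ of order $7n_0$, with entries in $[-1,1]$, such that $W_{uv}=0$ unless $uv$ is an edge of one of the copies.

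The first part couples the edges through an expander, as in the locally consistent but globally inconsistent systems of \cite{Urquhart}.

\begin{lemma}\label{lem:pairs}
There is a finite list of pairs $(z,y)$ of unit vectors in $\mathbb R^{7n_0}$ with the following properties.
\begin{enumerate}
\item[(i)] Each pair has the form
\[
z=\frac1{\sqrt{14}}\sum_{i=1}^7s_i(\mathbf e_{u_i}+\sigma\mathbf e_{v_i}),
\qquad
y=\frac1{\sqrt{14}}\sum_{i=1}^7s_i(\mathbf e_{u_i}-\sigma\mathbf e_{v_i}),
\]
where $u_iv_i$ is an edge of the $i$th copy and $\sigma,s_i\in\{\pm1\}$.
\item[(ii)] Summing over the list, $\sum yy^T=\sum zz^T$.
\item[(iii)] For any set of at most $M$ pairs there is an edge weighting $W$ such that $z^TWz=1/7$ and $y^TWy=-1/7$ for each pair in the set.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem 1.1]{MSS}, there is a bipartite multigraph with $M$ nodes on each side that is a union of seven perfect matchings and whose second largest adjacency eigenvalue is at most $2\sqrt6$.  We call its edges links.  The number of links leaving a set $T$ of at most $M$ nodes is at least
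\[
(7-2\sqrt6)\,|T|\Bigl(1-\frac{|T|}{2M}\Bigr)\ge|T|.
\]
Identify the links of the $i$th matching, in any way, with the edges of the $i$th copy of $\mathcal G$.  Each node then determines seven edges $u_iv_i$, one in each copy.  Give the node the sign $\sigma=+1$ or $\sigma=-1$ according to its side.  The list contains the pair in (i) for every node and every $s\in\{\pm1\}^7$.

For a fixed node, the average of $zz^T-yy^T$ over $s$ is
\[
\frac\sigma7\sum_{i=1}^7\bigl(\mathbf e_{u_i}\mathbf e_{v_i}^T+\mathbf e_{v_i}\mathbf e_{u_i}^T\bigr).
\]
Every edge belongs to exactly two nodes, and their signs are opposite.  This proves (ii).

For (iii), let $S$ be the set of nodes of the chosen pairs, so that $|S|\le M$.  Join a source to each node of $S$ by an arc of capacity one, give each link capacity one in either direction, and regard all nodes outside $S$ as sinks.  A cut that leaves $T\subset S$ on the side of the source has capacity at least $|S\setminus T|+|T|=|S|$.  By the max-flow min-cut theorem, there is a flow on the links with net outflow one at each node of $S$.  Let $W_{uv}$ be its net value on the link $uv$, measured from the positive side to the negative side.  At each node of $S$ we have $\sigma\sum_iW_{u_iv_i}=1$, and hence $z^TWz=-y^TWy=1/7$.
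\end{proof}

Any family that consists of one contraction $X$ with $Xz=y$ for each pair has radius exactly one.  Indeed, (ii) is a balance of level one, and $H=I$ gives the matching upper bound.  The simplest such contraction has rank one.

\begin{proposition}\label{prop:rankone}
The family of the matrices $yz^T$ has radius one, and each subfamily $\Sigma'$ with $|\Sigma'|\le M$ satisfies $\rc(\Sigma')^2\le1-1/(196k)$.
\end{proposition}

\begin{proof}
Take $W$ from Lemma~\ref{lem:pairs}(iii), and let $H=I+\eta W$ with $\eta=1/(28k)$.  Since $\|W\|_2\le k$, we have $H>0$ and $H^{-1}\preceq I-\eta W+2\eta^2W^2$.  Each column of $W$ has norm at most $\sqrt k$, and the seven copies are orthogonal, so $\|Wz\|_2^2\le2k$.  For a member of $\Sigma'$ it follows that
\[
\|yz^T\|_H^2=(y^THy)(z^TH^{-1}z)\le\Bigl(1-\frac\eta7\Bigr)\Bigl(1-\frac\eta7+4k\eta^2\Bigr)=1-\frac\eta7.\qedhere
\]
\end{proof}

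The term $4k\eta^2$ reflects the curvature of Lemma~\ref{lem:curv}, and it forces $\eta$ to be of order $1/k$.  It appears because $yz^T$ annihilates the directions into which $W$ moves $z$.  To allow a larger $\eta$, the matrix should be almost isometric on those directions and should almost commute with $W$ there.  It must do so for all the weightings $W$ at once, since it is chosen before the subfamily.

On a tree this is possible.  Changing the sign of every coordinate on one side of an edge conjugates each weighting into itself, except on that edge.  On a graph of large girth we make this change of sign near the edges $u_iv_i$ and damp it geometrically with the distance.

\begin{proposition}\label{prop:girth}
Let $\ell\ge1$ be an integer and let $0<\eta<1/400$.  Put
\[
\delta=400\eta,\qquad b=\delta^{-1/(2\ell+2)},\qquad\theta=2\eta b\sqrt k.
\]
Suppose that $\theta\le10^{-5}$ and that $\mathcal G$ has no cycle of length less than $6\ell+7$.  Then there is a finite family of real contractions of order $7n_0$ and rank at most $14k^\ell$ that has radius one, and in which each subfamily $\Sigma'$ with $|\Sigma'|\le M$ satisfies $\rc(\Sigma')^2\le1-\eta/8$.
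\end{proposition}

\begin{proof}
We use twice the fact that the adjacency matrix of a forest of maximum degree at most $k$ has norm at most $2\sqrt k$.  To see this, root each tree and write the matrix as $N+N^T$, where $N$ sends each vertex to its parent; then $NN^T$ is diagonal with entries at most $k$.  The same bound holds for any matrix whose entries are dominated in modulus by those of the adjacency matrix.

\medskip\noindent\emph{The matrices.}
Fix a pair $(z,y)$ from Lemma~\ref{lem:pairs}.  For a vertex $u$ of the $i$th copy, let $d(u)$ be its distance, possibly infinite, from $\{u_i,v_i\}$.  Put $\mathcal B_r=\{u:d(u)\le r\}$.  The subgraph induced on $\mathcal B_{3\ell+2}$ is a forest, because an edge outside the breadth-first tree grown from $u_iv_i$ would close a cycle of length at most $6\ell+6$.  In particular, deleting $u_iv_i$ splits the part of $\mathcal B_\ell$ in the $i$th copy into two trees.  Let $K$ be the diagonal matrix equal to $-1$ on the seven trees containing the $v_i$ and to $+1$ elsewhere.  Define
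\[
\Delta=\operatorname{diag}\bigl(\min\{1,\delta b^{2d(u)}\}\bigr),
\qquad D=\Delta-\delta zz^T,
\qquad U=I-D,
\qquad X=KU.
\]
We have $\delta I\preceq\Delta\preceq I$ and $\Delta z=\delta z$.  Hence $Dz=0$ and $D=\Delta$ on $z^\perp$.  Thus $0\preceq D\preceq I$, the matrix $X$ is a contraction, and $Xz=Kz=y$.  The family of all these matrices therefore has radius one.

Let $\Pi$ be the coordinate projection onto $\mathcal B_\ell$.  The diagonal entries of $\Delta$ equal one outside $\mathcal B_\ell$, so $U=\Pi U\Pi$ and
\[
\rank X\le|\mathcal B_\ell|\le14\sum_{r=0}^\ell(k-1)^r\le14k^\ell.
\]

\medskip\noindent\emph{The metric.}
Given at most $M$ members, choose a pair for each and take $W$ from Lemma~\ref{lem:pairs}(iii).  The matrix $\eta W$ may have large eigenvalues, so we truncate them.  Let $\phi(t)=\max\{-\theta,\min\{t,\theta\}\}$, and set
\[
E=\phi(\eta W),\qquad H=I+E.
\]
Then $\|E\|_2\le\theta$, and $H$ is a metric that depends only on the subfamily.  For the rest of the proof, fix one member $X$ of the subfamily, with the notation above.

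The truncation has little effect on $\mathcal B_\ell$.  With $r=2\ell+2$, we have $|t-\phi(t)|\le\theta|t/\theta|^r$ for all real $t$.  A walk of length $r$ that starts in $\mathcal B_\ell$ stays in the forest on $\mathcal B_{3\ell+2}$, so $\|W^r\Pi\|_2\le(2\sqrt k)^r$.  By the functional calculus, $Y=E-\eta W$ satisfies $Y^2\preceq\theta^2(\eta W/\theta)^{2r}$, and hence
\[
\|Y\Pi\|_2\le\theta\,\|(\eta W/\theta)^r\Pi\|_2\le\theta b^{-r}=\theta\delta.
\]
Let $\widetilde E=\eta W+(I-\Pi)Y(I-\Pi)$.  This symmetric matrix agrees with $\eta W$ in every row and column indexed by $\mathcal B_\ell$, and
\begin{equation}\label{eq:trunc}
\|E-\widetilde E\|_2=\|Y\Pi+\Pi Y(I-\Pi)\|_2\le2\theta\delta.
\end{equation}
In particular $\|\widetilde E\|_2\le3\theta$.

We next conjugate by the exponential weight $\Delta^{1/2}$, in the manner of Combes and Thomas \cite{CT}.  The $(u,v)$ entry of $\Delta^{1/2}\widetilde E\Delta^{-1/2}-\widetilde E$ vanishes unless one of $u,v$ lies in $\mathcal B_\ell$.  In that case it vanishes unless $uv$ is an edge of the forest on $\mathcal B_{\ell+1}$, and its modulus is at most $b\eta$.  The difference therefore has norm at most $2b\eta\sqrt k=\theta$.  Consequently
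\begin{equation}\label{eq:conj}
\|\widetilde E\|_2\le\frac1{200},
\qquad
\|\Delta^{1/2}\widetilde E\Delta^{-1/2}\|_2\le4\theta\le\frac1{200}.
\end{equation}

\medskip\noindent\emph{The contraction estimate.}
Let $W_0$ be the part of $W$ supported on the seven edges $u_iv_i$.  Then $\|W_0\|_2\le1$ and $z^TW_0z=1/7$.  These are the only edges within $\mathcal B_\ell$ across which $K$ changes sign, so $\Pi K\widetilde EK\Pi=\Pi\widetilde E\Pi-2\eta W_0$.  For $\widetilde H=I+\widetilde E$ we obtain
\begin{equation}\label{eq:three}
\widetilde H-X^T\widetilde HX=(I-U^2)+(\widetilde E-U\widetilde EU)+2\eta\,UW_0U.
\end{equation}
Write a real vector as $x=\alpha z+x'$ with $x'\perp z$, and put
\[
a=\sqrt\eta\,|\alpha|,\qquad f=\|\Delta^{1/2}x'\|_2.
\]
Then
\[
Dx=\Delta x',\qquad x^TDx=f^2,\qquad\|\Delta^{1/2}x\|_2\le f+20a,\qquad\sqrt\eta\,\|x'\|_2\le\frac f{20}.
\]
We estimate the three terms of \eqref{eq:three} on $x$.  First, $I-U^2=2D-D^2\succeq D$, so the first term contributes at least $f^2$.  Second, $\widetilde E-U\widetilde EU=D\widetilde E+\widetilde ED-D\widetilde ED$, and
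\[
x^TD\widetilde Ex=(\Delta^{1/2}x')^T\bigl(\Delta^{1/2}\widetilde E\Delta^{-1/2}\bigr)\Delta^{1/2}x.
\]
Since $\|Dx\|_2\le f$, \eqref{eq:conj} shows that the second term contributes at least
\[
-\frac2{200}f(f+20a)-\frac1{200}f^2=-\frac3{200}f^2-\frac15af.
\]
Third, $Ux=\alpha z+Ux'$ with $\|Ux'\|_2\le\|x'\|_2$, so the last term contributes at least
\[
2\eta\Bigl(\frac{\alpha^2}7-2|\alpha|\,\|x'\|_2-\|x'\|_2^2\Bigr)\ge\frac27a^2-\frac15af-\frac1{200}f^2.
\]
Adding these and using $\frac25af\le\frac17a^2+\frac7{25}f^2$, we find
\[
x^T(\widetilde H-X^T\widetilde HX)x\ge\frac{49}{50}f^2-\frac25af+\frac27a^2\ge\frac17a^2+\frac7{10}f^2\ge\frac\eta7\|x\|_2^2.
\]
Finally, \eqref{eq:trunc} and $\|X\|_2\le1$ give
\[
H-X^THX\succeq\Bigl(\frac17-1600\,\theta\Bigr)\eta I\succeq\frac\eta8(1+\theta)I\succeq\frac\eta8H.
\]
Thus $\|X\|_H^2\le1-\eta/8$ for every member of the subfamily.
\end{proof}

When $\ell$ is of order $\log(1/\eta)$, the ratio $b$ is bounded and $\eta$ can be taken of order $1/\sqrt k$.  This is the order of the loss in Proposition~\ref{prop:general}.

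\section{Main bounds and the resolvent family}

It remains to choose the graphs.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, $1\le q\le n$, $0<\eps\le1/2$ and all integers $\ell\ge1$,
\begin{align}
h_q(n,\eps)&\le Cn\min\bigl\{\eps^{-2},\ q+\eps^{-1},\ n\bigr\},\label{eq:upper}\\
h_q(n,\eps)&> cn\min\bigl\{\eps^{-1},\ n\bigr\},\label{eq:lower1}\\
h_q(n,\eps)&> cn\min\bigl\{\eps^{-2+1/(\ell+1)},\ q^{1/\ell},\ n^{1/(6\ell+7)}\bigr\}.\label{eq:lower2}
\end{align}
Each lower bound is witnessed by a finite family of real contractions of rank at most $q$ and radius one, in which every subfamily whose size does not exceed the bound has radius less than $1/(1+\eps)$.
\end{theorem}

\begin{proof}
The three terms in \eqref{eq:upper} come from Proposition~\ref{prop:general}, from Theorem~\ref{thm:lowrank} with
\[
m=\bigl\lceil\max\{64qn,\ 128n/\log(1+\eps)\}\bigr\rceil,
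\]
and from Lemma~\ref{lem:dual}.

For either lower bound, let $\kappa$ denote the minimum that appears in it.  The $n$ matrices $\mathbf e_{j+1}\mathbf e_j^T$, with $j$ taken modulo $n$, form a family of radius one.  Every proper subfamily is strictly triangular after a cyclic renumbering and so has radius zero.  If $c$ is small enough, this family settles all cases with $\kappa\le2\cdot10^{14}$, and we now assume that $\kappa$ is larger.  Padding matrices with zero rows and columns changes no radius.  Since $(1+\eps)^2(1-3\eps)<1$, it suffices to find a family of order at most $n$ whose subfamilies of the stated size have squared radius at most $1-3\eps$.

For \eqref{eq:lower1}, take $k=\lfloor\kappa/588\rfloor$.  Then $7(k+1)\le n$ and $1/(196k)\ge3\eps$.  Let $\mathcal G$ be the disjoint union of $\lfloor n/(7k+7)\rfloor$ complete graphs on $k+1$ vertices.  It has $M\ge kn/28$ edges, and Proposition~\ref{prop:rankone} applies.

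For \eqref{eq:lower2}, take $k=\lfloor10^{-14}\kappa\rfloor\ge2$ and $g=6\ell+7$.  Then $14k^\ell\le q$ and $7k^g\le n$.  We obtain the graph by a standard greedy argument, in the spirit of Erd\H os and Sachs \cite{ES}.  On $k^g$ vertices, take an edge-maximal graph with maximum degree at most $k$ and no cycle of length less than $g$.  Any two vertices of degree less than $k$ are at distance at most $g-2$, since otherwise they could be joined.  There are thus at most $1+k+\cdots+k^{g-2}\le k^g/2$ such vertices, and the graph has at least $k^{g+1}/4$ edges.  Let $\mathcal G$ be the disjoint union of $\lfloor n/(7k^g)\rfloor$ copies of it, so that $M\ge kn/56$.

Put $\eta=24\eps$.  Since $\eps^{-2}\ge\kappa>10^{14}$, we have $\eta<1/400$.  Since $\delta\ge\eps$, we also have
\[
\theta\le48\,\eps^{1-1/(2\ell+2)}\sqrt k\le48\cdot10^{-7}<10^{-5}.
\]
Proposition~\ref{prop:girth} now gives the required family, because $\eta/8=3\eps$.
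\end{proof}

The upper and lower bounds meet in three ranges.

\begin{corollary}\label{cor:regimes}
Let $n\ge2$, $1\le q\le n$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] If $q\le1/\eps$, then $h_q(n,\eps)\asymp\min\{n/\eps,n^2\}$.
\item[(b)] If $1/\eps\le q\le\eps^{-3/2}$ and $n\ge q^{13}$, then $h_q(n,\eps)\asymp nq$.
\item[(c)] If $\log q\ge50\log^2(1/\eps)$, then $h_q(n,\eps)\asymp n/\eps^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are contained in \eqref{eq:upper}.  The lower bound in (a) is \eqref{eq:lower1}, and that in (b) is \eqref{eq:lower2} with $\ell=1$.  For (c), put $L=\log(1/\eps)\ge\log2$ and $\ell=\lceil L\rceil$.  Then $\eps^{1/(\ell+1)}\ge e^{-1}$ and $6\ell+7\le6L+13\le25L$.  Both $q^{1/\ell}$ and $n^{1/(6\ell+7)}$ are at least $q^{1/(25L)}\ge\eps^{-2}$, so \eqref{eq:lower2} applies.
\end{proof}

Part (b) shows that, in large dimension, rank of order $1/\eps$ is exactly where the bound $O(n/\eps)$ ceases to hold.  Part (c) can be read as a statement about discrete-time switched systems, by multiplying the witnessing family by $1+\eps$.  When $\log n\ge50\log^2(1/\eps)$, there is a real system of order $n$ whose best quadratic growth bound is $1+\eps$, although any $c'n/\eps^2$ of its modes share a strict quadratic Lyapunov function.  Here $c'>0$ is an absolute constant.

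We now return to the delay system.  The relevant dimension is the rank of $B$, which may be much smaller than the order of $A$.

\begin{theorem}\label{thm:freq}
Let $d\ge1$ be an integer and let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] Let $A,B$ be real square matrices of any order, with $A$ Hurwitz and $\rank B\le d$.  Then the resolvent family has a balance of level $\rho_R(A,B)^2/(1+\eps)^2$ with at most $\lceil4d(1+2/\eps)^2\rceil$ frequency--direction pairs.
\item[(b)] There is an absolute constant $c'>0$ with the following property.  If $\log d\ge50\log^2(1/\eps)$, there are real square matrices $A,B$ of some order, with $A$ Hurwitz and $\rank B\le d$, such that $(A,B)$ is not Riccati-stable and
\[
\rc\bigl(\{G_{A,B}(\omega):\omega\in\Omega\}\bigr)<\frac1{1+\eps}
\]
for every nonempty $\Omega\subset\mathbb R$ with $|\Omega|\le c'd/\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
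Suppose that $B=B_1B_2$, where $B_1$ has $d$ columns, and put
\[
\widehat G(\omega)=B_2(i\omega I-A)^{-1}B_1\in\mathbb C^{d\times d}.
\]
We first show that a list of frequencies $\omega_1,\ldots,\omega_m$ carries a balance of level $t>0$ for $G_{A,B}$ exactly when it carries one for $\widehat G$.  Multiplying a balance for $G_{A,B}$ by $B_2$ on the left and $B_2^*$ on the right gives one for $\widehat G$, with directions $B_2z_j$.  These do not all vanish, since the left side of \eqref{eq:balance} is nonzero.  Conversely, take a balance for $\widehat G$.  Let $\widehat Z$ have its directions $\widehat z_j$ as columns, and let $Y$ have columns $(i\omega_jI-A)^{-1}B_1\widehat z_j$.  The balance reads $(B_2Y)(B_2Y)^*\succeq t\widehat Z\widehat Z^*$.  By Douglas's factorization lemma \cite{Douglas}, $\sqrt t\,\widehat Z=B_2YV$ for a contraction $V$.  The matrix $Z=YV/\sqrt t$ satisfies $B_2Z=\widehat Z$.  Hence $Z\ne0$, and $G_{A,B}(\omega_j)$ sends the $j$th column of $Z$ to the $j$th column of $Y$.  The inequality $YY^*\succeq tZZ^*$ is the required balance.

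By Lemma~\ref{lem:dual}, the two families therefore have the same radius, both on each finite set of frequencies and, with zero adjoined, on the whole line.  Part (a) is trivial if $\rho_R(A,B)=0$.  Otherwise it follows by applying Proposition~\ref{prop:general} to the closure of the range of $\widehat G$ and deleting any terms whose matrix is zero.

For (b), Theorem~\ref{thm:main} with $n=q=d$, and with $\ell$ as in the proof of Corollary~\ref{cor:regimes}(c), gives real $d\times d$ contractions $X_1,\ldots,X_N$.  They form a family of radius one, and each subfamily of size at most $c'd/\eps^2$ has a metric in which all its members have norm less than $1/(1+\eps)$.  Fix one such metric for each of these finitely many subfamilies.  For $\mu>0$ set
\[
g_j(s)=\frac{\mu s}{s^2+j^2},\qquad g=\sum_{j=1}^Ng_j,\qquad f_j=\frac{g_j}{1+g}.
\]
Away from its poles, $g$ has nonnegative real part in the closed right half-plane.  Hence $|1+g|\ge\max\{1,|g|\}$ there.  At the points $\pm il$, $1\le l\le N$, the singularities of $f_j$ are removable, with value one if $l=j$ and zero otherwise.  Thus $\sum_jf_j(s)X_j$ is real rational, strictly proper, and has no pole in the closed right half-plane.  Take a minimal real realization $B_2(sI-A)^{-1}B_1$ of it, and put $B=B_1B_2$.  Then $A$ is Hurwitz and $\rank B\le d$.  Since $\widehat G(j)=X_j$ for $1\le j\le N$, we have $\rho_R(A,B)\ge1$, so the pair is not Riccati-stable.

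Given a real $\omega$, let $j\in\{1,\ldots,N\}$ be nearest to $|\omega|$.  For $l\ne j$ we have $|f_l(i\omega)|\le|g_l(i\omega)|\le2\mu$.  Also $\zeta=\sum_lf_l(i\omega)$ has modulus at most one, and
\[
\|\widehat G(\omega)-\zeta X_j\|_2=\Bigl\|\sum_{l\ne j}f_l(i\omega)(X_l-X_j)\Bigr\|_2\le4N\mu.
\]
A set $\Omega$ of at most $c'd/\eps^2$ frequencies selects in this way at most that many indices $j$.  If $\mu$ is small enough, in terms of the finitely many metrics fixed above, then the metric belonging to these indices gives every $\widehat G(\omega)$, $\omega\in\Omega$, a norm less than $1/(1+\eps)$.
\end{proof}

In particular, if $A$ is Hurwitz, $\rank B\le d$ and $\rho_R(A,B)\ge1+\eps$, then the failure of Riccati stability has a certificate of the form given in \cite[Corollary 3.2]{Humpherys} with $O(d/\eps^2)$ terms.

\section{Discussion}

With a fixed margin, the number of matrices needed to obstruct a common quadratic metric is linear in the dimension.  Its dependence on the margin is governed by how the matrices act near their most amplified directions.  A matrix of low rank annihilates most nearby directions, and Theorem~\ref{thm:lowrank} turns the resulting curvature into a smaller subfamily.  The matrices of Proposition~\ref{prop:girth} act almost isometrically on those directions, which removes most of the curvature.  The effect is not due to poor conditioning, since the metrics used in that proposition lie within $10^{-5}$ of the identity.

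Corollary~\ref{cor:regimes} does not cover all parameters.  For ranks between $\eps^{-3/2}$ and $\exp(50\log^2(1/\eps))$, and for ranks above $1/\eps$ in moderate dimension, Theorem~\ref{thm:main} leaves a gap in general.  In particular, we do not determine the order of $h_n(n,\eps)$ when $\eps=n^{-\alpha}$ with $0<\alpha<1$ fixed.  The constants in the lower bounds are very small, and we have not tried to optimize them.  The systems in Theorem~\ref{thm:freq}(b) have no prescribed state dimension, so that theorem does not address the question in \cite{Humpherys} about the exact number of frequencies as a function of the state dimension.

Two further questions suggest themselves.  The first is whether the need for large girth reflects a true upper bound, that is, whether $n\eps^{-2+\gamma}$ members suffice for some $\gamma=\gamma(\alpha)>0$ when $\eps=n^{-\alpha}$ and $n$ is large.  The second concerns very small subfamilies.  The cyclic example shows that $n-1$ members may give no information, while \eqref{eq:bss} shows that $5n$ members determine the radius within an absolute constant factor.  We do not know whether $n$ members already do so.

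\end{document}
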